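# The Sample Size of Self-Normalized Importance Sampling under the Best Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized self-normalized importance sampling (SNIS) estimates an expectation by a ratio whose numerator and denominator are sampled from two coupled proposals. Branchini and Elvira gave sufficient and necessary sample sizes for a given coupling. These do not match, and they leave open how much a change of coupling can gain. We determine the best performance over *all* couplings, up to universal constant factors in the sample size, the tolerance and the failure probability. The result holds for every integrable test function and every valid pair of proposals. When the denominator is unlikely to be small, the answer is the value of a partial optimal transport problem between two distributions on the line. For relative errors up to one it is attained by a *trimmed monotone* coupling, which sets aside part of each proposal and pairs the remaining weights in increasing order. Trimming cannot be omitted. For a family of power-law targets we find the optimal rate of convergence, and it is polynomially faster than any rate achieved by a coupling that does not depend on the sample size.

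## 1 Introduction

Importance sampling (IS) approximates an expectation under a target density by a weighted average of draws from a proposal. If the normalizing constant of the target is unknown, it has to be estimated too, and the result is a ratio of two averages. Ordinary SNIS computes both from one sample. Two-proposal methods, such as that of Rainforth et al. (2020), use two independent samples.

Branchini and Elvira (2024) unified these approaches by drawing pairs from an arbitrary joint distribution with two prescribed marginals. They showed that dependence within a pair can turn an infinite asymptotic variance into a finite one. Their main theorems bound the error probability of a given joint from above and below, with no variance assumption.

In this work we replace those theorems by bounds that match, and we then optimize over the joint. This gives a sample size below which no coupling succeeds, together with a coupling that attains it up to constants.

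**Connections with existing work.** Chatterjee and Diaconis (2018) relate the sample size of IS to a Kullback–Leibler divergence. Beh et al. (2026) close the gap in that analysis for the consistency of unnormalized rare-event estimators. Block and Shetty (2026) characterize the cost of estimating a normalizing constant, with lower bounds over families of targets, and deduce upper bounds for SNIS. None of these works varies the coupling.

For a fixed joint, an error of the ratio is a deviation of one of two i.i.d. sums. Hahn and Klass (1997) bound the tail of an arbitrary i.i.d. sum between $cF^2$ and $2F$, where $F$ combines a truncation with an exponential bound. Related two-sided estimates are due to Hitczenko and Montgomery-Smith (2001) and Klass and Nowicki (2007). We also combine truncation with exponential moments. However, under polynomial tails the sample size is a power of the failure probability, so we cannot afford to square that probability. We also need a criterion that can be optimized over joints.

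Monotone couplings are classically optimal for variances and other convex costs of a difference (Whitt 1976; Cambanis et al. 1976). This fact underlies optimality results for common random numbers (Glasserman and Yao 1992; Sixta and Rosenthal 2026). An error probability is not a convex cost, and we will see that the monotone coupling can have the wrong rate for it. The problem that arises instead is one of partial transport, in the sense of Caffarelli and McCann (2010) and Álvarez-Esteban et al. (2011). To our knowledge, it has not been connected with sample size before.

**Contributions.**

- We prove upper and lower bounds on the error probability in terms of one quantity, the *trimmed mass*. The lower bound has no side condition (Theorems 2.4 and 2.5).
- We minimize this quantity over all joints. This yields a necessary sample size valid for every coupling, and a trimmed monotone coupling that attains it (Theorem 2.6).
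- We give matching bounds that remain valid when the normalizing constant is badly underestimated (Theorem 2.7).
- We compute the optimal rate for power-law weights and show that no fixed coupling achieves it (Theorem 3.1).

**Paper structure.** Section 1.1 recalls the estimator and the known bounds. Section 2 states the general results, Section 3 treats power-law weights, and Section 4 discusses what remains open. The proofs are in the Appendix.

**Notation and standing assumptions.** Let $\pi$ be a density on a Borel set $\mathcal X\subseteq\mathbb R^d$, let $\varphi\in L^1(\pi)$, and put $I=\int\varphi\pi$. Changing the sign of $\varphi$ if needed, we take $I\ge0$. The proposals $\mathbb Q_1,\mathbb Q_2$ have densities with $|\varphi|\pi\ll q_1$ and $\pi\ll q_2$. A *joint* is a probability measure on $\mathcal X^2$ with these marginals, and $\Pi$ is the set of all joints. A nonnegative measure $\gamma$ on a product space has total mass $|\gamma|$ and marginals $\gamma_1,\gamma_2$. Inequalities between measures are setwise.

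### 1.1 Generalized SNIS and the limitations of existing bounds

Define the two weights and the residual by
$$
A(x_1)=\frac{\varphi(x_1)\pi(x_1)}{q_1(x_1)},\qquad V(x_2)=\frac{\pi(x_2)}{q_2(x_2)},\qquad r=A-IV,
$$
where a weight is zero if its proposal density vanishes. Under every joint, $\mathbb EV=1$ and $\mathbb Er=0$. Draw $N$ i.i.d. pairs from $\mathbb Q\in\Pi$, and put $R_N=\sum_{n\le N}r_n$ and $W_N=\sum_{n\le N}V_n$. The generalized SNIS estimator is
$$
\widehat I_N=\frac{\sum_{n\le N}A_n}{\sum_{n\le N}V_n}=I+\frac{R_N}{W_N}.
$$
We count a zero denominator as a failure, and write
$$
p_N(\mathbb Q,\epsilon)=\mathbb P\bigl(W_N=0\ \text{ or }\ |R_N|>\epsilon W_N\bigr),\qquad \zeta_N=\mathbb P(W_N<N/2).
$$
Thus $\zeta_N$ is the probability of underestimating the normalizing constant by more than half. It tends to zero, and it does not depend on $\varphi$, $\epsilon$ or the coupling.

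Let $d\mathbb Q_r=|r|\,d\mathbb Q/\mathbb E|r|$ and suppose $L_r=\mathrm{KL}(\mathbb Q_r\|\mathbb Q)<\infty$. Branchini and Elvira (2024, Section 2.6) prove that, for $t\ge0$ and $N\ge e^{L_r+t}$,
$$
p_N(\mathbb Q,\epsilon)\le\zeta_N+\frac{2\mathbb E|r|}{\epsilon}\Bigl[e^{-t/4}+2\mathbb Q_r\Bigl(\log\frac{|r|}{\mathbb E|r|}>L_r+\frac t2\Bigr)\Bigr].\tag{1.1}
$$
They also show that $N>e^{L_r-t}$ is necessary, provided $V>0$ almost surely and a certain truncated expectation is small.

The gap between the two statements is unbounded. The necessary size never exceeds $e^{L_r}$, however small the tolerance. In contrast, (1.1) cannot certify failure probability $\delta$ unless $N\ge(2\mathbb E|r|/(\delta\epsilon))^4$. These bounds therefore do not identify the best coupling.

## 2 Sample size under the best coupling

We first introduce the quantity that governs the error, then minimize it over joints, and finally relate it to the error probability.

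### 2.1 Introducing the trimmed mass

**Definition 2.1 (Trimmed mass).** Let $\epsilon,\theta>0$. A measure $\gamma$ on $\mathcal X^2$ with $|\gamma|\le1$ is *$(\epsilon,\theta)$-admissible* if, for both signs,
$$
\int\exp\{\theta(\pm r/\epsilon-V)\}\,d\gamma\le1.\tag{2.1}
$$
For a probability measure $\mathbb Q$ on $\mathcal X^2$, set
$$
D_{\mathbb Q}(\epsilon,\theta)=\inf\{1-|\gamma|:\ \gamma\le\mathbb Q\text{ is }(\epsilon,\theta)\text{-admissible}\},\qquad
D^\star(\epsilon,\theta)=\inf_{\mathbb Q\in\Pi}D_{\mathbb Q}(\epsilon,\theta).
$$

Thus $D_{\mathbb Q}$ is the probability that must be set aside for (2.1) to hold. The zero measure is admissible, so no moment assumption is involved. By Hölder's inequality, an admissible measure stays admissible when $\theta$ is decreased.

For intuition only, take bounded weights and small $\epsilon$. A second-order expansion of (2.1) suggests that no trimming is needed up to $\theta\approx2\epsilon^2/\mathbb Er^2$. We will take $\theta$ of order $\log(1/\delta)/N$, which then corresponds to the Gaussian sample size $\mathbb Er^2\log(1/\delta)/\epsilon^2$.

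### 2.2 From optimal joint to partial transport

A measure $\gamma$ with $\gamma_1\le\mathbb Q_1$ and $\gamma_2\le\mathbb Q_2$ is dominated by the joint
$$
\gamma+\frac{(\mathbb Q_1-\gamma_1)\otimes(\mathbb Q_2-\gamma_2)}{1-|\gamma|},
$$
where the second term is omitted if $|\gamma|=1$. We call this joint the *completion* of $\gamma$.

**Definition 2.2 (Trimmed monotone joint).** Such a measure $\gamma$ is *monotone* if its image under $(A,V)$ is the image of Lebesgue measure on $(0,|\gamma|)$ under a pair of nondecreasing functions. A *trimmed monotone joint* is the completion of a monotone measure.

With $|\gamma|=0$ this is independent sampling. With $|\gamma|=1$ it is the classical monotone coupling of the weights.

**Proposition 2.3 (The optimal joint).** *Let $\mu$ be the law of $A$ under $\mathbb Q_1$ and $\nu$ the law of $V$ under $\mathbb Q_2$. Then*
$$
1-D^\star(\epsilon,\theta)=\max\Bigl\{|\Gamma|:\ \Gamma_1\le\mu,\ \Gamma_2\le\nu,\ \int e^{\theta(\pm(a-Iv)/\epsilon-v)}\,\Gamma(da,dv)\le1\Bigr\},\tag{2.2}
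$$
*where $\Gamma$ ranges over measures on $\mathbb R^2$ and both signs are imposed. Some joint $\mathbb Q^\star$ satisfies $D_{\mathbb Q^\star}(\epsilon,\theta)=D^\star(\epsilon,\theta)$. If $\epsilon\le I$, it can be chosen trimmed monotone.*

The proof is in Appendix S1. Whatever the dimension of $\mathcal X$, (2.2) is a linear program that involves only two distributions on the line.

### 2.3 Matching bounds for generalized SNIS

**Upper bound and sufficient sample size.**

**Theorem 2.4 (Upper bound).** *For every joint $\mathbb Q$, every $N\ge1$ and all $\epsilon,\theta,u,w>0$,*
$$
p_N(\mathbb Q,(1+u)\epsilon)\le\mathbb P(W_N<w)+N D_{\mathbb Q}(\epsilon,\theta)+2e^{-u\theta w}.
$$

The proof, in Appendix S2.1, is a truncation argument of the type used by Fuk and Nagaev (1971). For $w=N/2$ the first term is the $\zeta_N$ of (1.1). The next theorem shows that the other two terms cannot be improved beyond constants.

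**Lower bound and necessary sample size.**

**Theorem 2.5 (Lower bound).** *For every joint $\mathbb Q$, every $N\ge1$ and all $\epsilon,\theta>0$,*
$$
p_N(\mathbb Q,\epsilon)\ge\min\Bigl\{\frac{N D_{\mathbb Q}(\epsilon,\theta)}{20},\ \frac{e^{-7200\,\theta N}}{12}\Bigr\}.
$$

See Appendix S2.2 for the proof. Combining the two bounds with Proposition 2.3 gives our main result.

**Theorem 2.6 (Sample size under the best coupling).** *Let $\epsilon>0$, $0<\delta\le1/20$ and $N\ge1$. Put $\theta_N=\log(1/\delta)/(50000N)$, and consider the condition*
$$
N D^\star(\epsilon,\theta_N)\le20\delta.\tag{2.3}
$$

*(i) If (2.3) fails, then $p_N(\mathbb Q,\epsilon)>\delta$ for every joint $\mathbb Q$.*

*(ii) If (2.3) holds, there is a joint $\mathbb Q^\star$, trimmed monotone when $\epsilon\le I$, such that for every $M\ge1$,*
$$
p_M\Bigl(\mathbb Q^\star,\bigl(1+10^5\tfrac NM\bigr)\epsilon\Bigr)\le\zeta_M+\bigl(2+20\tfrac MN\bigr)\delta .
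$$

*Both statements also hold for any single joint $\mathbb Q$, with $D_{\mathbb Q}$ in place of $D^\star$ and $\mathbb Q$ in place of $\mathbb Q^\star$.*

*Proof.* Since $20^{0.856}>12$, we have $e^{-7200\theta_NN}/12=\delta^{0.144}/12>\delta$. Theorem 2.5 now gives (i). For (ii), take $\mathbb Q^\star$ from Proposition 2.3. Apply Theorem 2.4 at sample size $M$ with $w=M/2$ and $u=10^5N/M$, so that $u\theta_Nw=\log(1/\delta)$. The same two steps apply to a single joint. ∎

Let $n^\star$ be the least $N$ satisfying (2.3). It is finite, by (i) and the law of large numbers. No coupling achieves tolerance $\epsilon$ and failure probability $\delta$ with fewer than $n^\star$ pairs. Conversely, for any integer $K\ge1$, $Kn^\star$ pairs from $\mathbb Q^\star$ achieve tolerance $(1+10^5/K)\epsilon$ with failure probability at most $\zeta_{Kn^\star}+22K\delta$. The loss in tolerance can thus be made arbitrarily small at a constant cost in the other two parameters. Taking $K=1$ instead loses nothing in the sample size.

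### 2.4 Removing the denominator term

Theorem 2.6 is sharp up to constants when $\zeta_N\le\delta$, which (1.1) also requires. Yet a ratio can be accurate although its denominator is far too small. To cover that case we use the trimmed mass at several scales. Fix $N$, and for integers $k,t\ge3$ let
$$
w_k=\inf\{w\ge0:\mathbb P(W_N\le w)\ge e^{-k}\},\qquad
\Psi_{\mathbb Q}(\epsilon,t)=\max_{3\le k\le t}e^{-5k}\,N D_{\mathbb Q}(\epsilon,t/w_k).
$$
We set $\Psi_{\mathbb Q}(\epsilon,t)=\infty$ if $w_t=0$.

**Theorem 2.7 (Matching bounds at every sample size).** *Let $t\ge3$ be an integer and $\delta=e^{-3t}$. For every joint $\mathbb Q$, every $N\ge1$ and every $\epsilon>0$,*
$$
p_{7N}(\mathbb Q,5\epsilon)\le e^{18}\,\Psi_{\mathbb Q}(\epsilon,t)+\delta,\qquad
p_N\Bigl(\mathbb Q,\frac{\epsilon}{1801}\Bigr)\ge\frac{\min\{\Psi_{\mathbb Q}(\epsilon,t),\delta\}}{20}.
$$

The proof is in Appendix S3. The numbers $w_k$ do not depend on the coupling. Hence $\inf_{\mathbb Q\in\Pi}\Psi_{\mathbb Q}(\epsilon,t)$ is again the value of a linear program, whose unknowns are $\mathbb Q$ and one admissible measure below $\mathbb Q$ for each $k$. Comparing this value with $\delta$ decides, up to universal constants, whether any coupling succeeds.

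Trimmed monotone joints keep a weaker optimality property in this regime. Suppose $\epsilon\le I$ and some joint has $p_N(\mathbb Q,\epsilon/1801)<e^{-6t}/20$. Then $\Psi_{\mathbb Q}(\epsilon,t)<e^{-6t}$, so $w_t>0$ and $ND^\star(\epsilon,t/w_t)\le e^{-t}$. Theorem 2.4, with $u=1$ and $w=w_t$, gives a trimmed monotone joint with $p_N(\mathbb Q^\star,2\epsilon)\le4e^{-t}$.

## 3 Application: power-law weights

We now show that trimming changes the rate of convergence. Fix $1/2<\beta<\alpha<1$. Let both proposals be uniform on $\mathcal X=(0,1)$, and take
$$
\pi(x)=(1-\alpha)x^{-\alpha},\qquad\varphi(x)=1+(1-\beta)x^{\alpha-\beta}-x^\alpha .
$$
Then $0<\varphi<2$, $I=1$, $V=\pi$, and
$$
A(x)=V(x)+r_0(x),\qquad r_0(x)=(1-\alpha)\{(1-\beta)x^{-\beta}-1\}.
$$
Both weights are decreasing. Ordinary SNIS, which takes $x_1=x_2$, is therefore the untrimmed monotone coupling. It minimizes the expectation of every convex function of $r$.

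Fix $0<\delta\le1/20$, and let $e_N(\mathbb Q)=\inf\{\epsilon>0:p_N(\mathbb Q,\epsilon)\le\delta\}$ be the error at confidence $1-\delta$.

**Theorem 3.1 (Optimal rate).** *The following hold as $N\to\infty$, with constants depending on $\alpha,\beta,\delta$.*

*(i) Independent sampling has $e_N\asymp N^{-(1-\alpha)}$, and ordinary SNIS has $e_N\asymp N^{-(1-\beta)}$.*

*(ii) No fixed joint satisfies $e_N(\mathbb Q)=O(N^{-s})$ with $s>1-\beta$.*

*(iii) If the joint may depend on $N$, then*
$$
\inf_{\mathbb Q\in\Pi}e_N(\mathbb Q)\asymp N^{-\lambda},\qquad\lambda=\frac12-\frac{2\beta-1}{2(1+\alpha-\beta)}>1-\beta,
$$
*and explicit trimmed monotone joints attain this rate.*

The proof is in Appendix S4. The large residuals of SNIS come from a short interval $(0,z)$. Setting this interval aside would cost mass $z$. But $V$ is much larger there than $r_0$, so a slight displacement of $x_2$ flattens the residual. Correcting the marginals afterwards costs mass only of order $z^{1+\alpha-\beta}$.

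For $\alpha=9/10$ and $\beta=7/10$ the rates are as follows.

| Coupling | Error | Corresponding sample size |
|---|---|---|
| Independent | $N^{-1/10}$ | $\epsilon^{-10}$ |
| Ordinary SNIS (monotone) | $N^{-3/10}$ | $\epsilon^{-10/3}$ |
| Best possible (trimmed monotone) | $N^{-1/3}$ | $\epsilon^{-3}$ |

For ordinary SNIS in this example, (1.1) asks for at least order $\epsilon^{-4}$ samples, while the accompanying necessary size stays bounded as $\epsilon\to0$.

## 4 Discussion & conclusions

The trimmed mass determines the accuracy of generalized SNIS up to universal constants, and minimizing it over couplings is a partial transport problem on the line. With heavy tails, the best coupling can depend on the sampling budget and can be polynomially better than the one selected by convex criteria.

The results have several limits. The constants are large and have not been optimized. Our lower bounds concern small failure probabilities, whereas that of Branchini and Elvira can approach one under its side condition. When $\zeta_N>\delta$, Theorem 2.7 still determines the best performance, but we have shown trimmed monotone joints to be optimal only up to a power of the failure probability. Finally, like the optimal SNIS proposal of Hesterberg (1988), $\mathbb Q^\star$ depends on the unknown $I$. It is a benchmark for learned couplings, and learning it efficiently remains open.

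# Appendix

## S1 The optimal joint

We prove Proposition 2.3. Let $\mathcal G$ be the feasible set in (2.2).

**Existence of a maximizer.** The set $\mathcal G$ contains the zero measure. Its members have mass at most one and form a tight family, because their marginals are dominated by $\mu$ and $\nu$. It is weakly closed. Indeed, domination can be tested on bounded continuous nonnegative functions, and the integral of a continuous nonnegative function is lower semicontinuous. By Prokhorov's theorem, some $\Gamma\in\mathcal G$ has maximal mass $m$.

**Returning to the sample space.** If $\gamma\le\mathbb Q\in\Pi$ is admissible, its image under $(A,V)$ lies in $\mathcal G$. Hence $D^\star\ge1-m$.

Conversely, let $K_1(a,\cdot)$ be the conditional law of $x_1\sim\mathbb Q_1$ given $A=a$, and let $K_2(v,\cdot)$ be that of $x_2\sim\mathbb Q_2$ given $V=v$. The measure
$$
\gamma=\int K_1(a,\cdot)\otimes K_2(v,\cdot)\,\Gamma(da,dv)
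$$
satisfies $\gamma_i\le\mathbb Q_i$ and has image $\Gamma$ under $(A,V)$. It is therefore admissible, and its completion $\mathbb Q^\star$ has $D_{\mathbb Q^\star}\le1-m$. This proves (2.2) and attainment.

**Rearranging the maximizer.** Let $\epsilon\le I$. Let $\Gamma'$ be the image of Lebesgue measure on $(0,m)$ under the quantile functions of $\Gamma_1$ and $\Gamma_2$. It has the same marginals as $\Gamma$. The two integrands in (2.2) are
$$
e^{\theta a/\epsilon}\,e^{-\theta(I+\epsilon)v/\epsilon}\qquad\text{and}\qquad e^{-\theta a/\epsilon}\,e^{\theta(I-\epsilon)v/\epsilon}.
$$
Each is a product $f(a)h(v)$ of positive functions that are monotone in opposite directions. The classical Hoeffding–Fréchet argument gives
$$
\int fh\,d\Gamma=\int_0^\infty\!\!\int_0^\infty\Gamma\{f>s,\,h>t\}\,ds\,dt\ge\int_0^\infty\!\!\int_0^\infty\bigl(\Gamma_1\{f>s\}+\Gamma_2\{h>t\}-m\bigr)_+ds\,dt .
$$
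For $\Gamma'$ this is an equality, since the two level sets correspond to intervals at opposite ends of $(0,m)$. Thus $\Gamma'\in\mathcal G$. Using $\Gamma'$ in the previous step gives a trimmed monotone $\mathbb Q^\star$. ∎

## S2 Non-asymptotic error bounds

Write $Y^\pm=\theta(\pm r/\epsilon-V)$, with sums $S_N^\pm=\theta(\pm R_N/\epsilon-W_N)$.

### S2.1 The upper bound

Let $\gamma\le\mathbb Q$ be admissible. Independently for each sampled pair, declare it *retained* with probability $d\gamma/d\mathbb Q$ evaluated at that pair. A pair is dropped with probability $1-|\gamma|$, and
$$
\mathbb E[e^{S_N^\pm};\text{ all retained}]=\Bigl(\int e^{Y^\pm}d\gamma\Bigr)^N\le1 .
$$
If $W_N\ge w$ and $|R_N|>(1+u)\epsilon W_N$, then one of $S_N^\pm$ exceeds $u\theta w$. By Markov's inequality,
$$
\mathbb P\bigl(\text{all retained},\ W_N\ge w,\ |R_N|>(1+u)\epsilon W_N\bigr)\le2e^{-u\theta w}.\tag{S2.1}
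$$
Add $\mathbb P(W_N<w)$ and the bound $N(1-|\gamma|)$ on the probability that some pair is dropped. Taking the infimum over $\gamma$ proves Theorem 2.4. ∎

### S2.2 The lower bound

We must construct an admissible measure from the sole fact that the estimator is accurate. We use Theorem 1 of Montgomery-Smith (1993): the partial sums $S_j$ of any i.i.d. real random variables satisfy
$$
\mathbb P(|S_j|>x)\le3\,\mathbb P(|S_N|>x/10),\qquad1\le j\le N,\quad x>0.\tag{S2.2}
$$
The next lemma combines this with Ottaviani's first-passage argument and an iteration in the style of Hoffmann-Jørgensen (1974).

**Lemma S2.1.** *Let $S_j$ be the partial sums of i.i.d. copies $Y_1,Y_2,\dots$ of a real random variable $Y$. Suppose that, for some $b>0$,*
$$
\mathbb P(|S_N|>b)\le\tfrac16,\qquad\delta:=\mathbb P(S_N>0)\le\tfrac1{12}e^{-300b}.
$$
*Then there is a Borel function $g:\mathbb R\to[0,1]$ with $\mathbb E[g(Y)e^Y]\le1$ and $N\,\mathbb E[1-g(Y)]\le20\delta$.*

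*Proof.* **Choosing the scale.** In Case 1, $\mathbb P(|S_N|>1/40)\le1/6$, and we put $x=1/4$. In Case 2 this inequality fails, so that $b>1/40$, and we put $x=10b$. In both cases (S2.2) gives
$$
\mathbb P(S_j\ge-x)\ge\tfrac12,\qquad0\le j\le N.\tag{S2.3}
$$
Moreover, $\delta e^{4x}\le e/12$ in Case 1, and $\delta e^{4x}\le e^{-260b}/12\le e^{-6.5}/12$ in Case 2. In particular, $\delta e^{4x}\le1/4$.

**Large summands are rare.** Let $\rho=\mathbb P(\max_{j\le N}S_j>x)$. Condition on the first passage above $x$ and apply (S2.3) to the remaining sum. This gives $\delta\ge\rho/2$, so $\rho\le2\delta\le1/6$.

For $n\le N$, consider the event
$$
\Bigl\{\max_{j<n}S_j\le x,\ \ S_{n-1}\ge-x,\ \ Y_n>2x\Bigr\}.
$$
On it, the first passage occurs at time $n$, so these events are disjoint and have total probability at most $\rho$. Each has probability at least $(\frac12-\rho)\mathbb P(Y>2x)\ge\frac13\mathbb P(Y>2x)$. Therefore
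$$
N\,\mathbb P(Y>2x)\le6\delta.\tag{S2.4}
$$

**The truncated exponential moment.** Put $T_0=0$ and $T_k=\inf\{j>T_{k-1}:S_j-S_{T_{k-1}}>x\}$. Let $J$ be the largest $k$ with $T_k\le N$. By the strong Markov property, $\mathbb P(J\ge k)\le\rho^k$.

On $G=\{\max_{n\le N}Y_n\le2x\}$, each completed passage adds at most $3x$, and the final stretch adds at most $x$. So $S_N\le(3J+1)x$ on $G$, and
$$
\mathbb E[e^{S_N};G,\,S_N>0]\le\delta e^x+\sum_{k\ge1}(2\delta)^ke^{(3k+1)x}\le\delta e^x+\sum_{k\ge1}(2\delta e^{4x})^k\le5\delta e^{4x}.
$$
With $\Lambda=\mathbb E[e^Y;Y\le2x]$, it follows that
$$
\Lambda^N=\mathbb E[e^{S_N};G]\le\mathbb E[e^{S_N};S_N\le0]+5\delta e^{4x}.
$$

**Conclusion.** In Case 1, $\Lambda^N\le1+5e\delta\le e^{14\delta}$. Take $g=e^{-14\delta/N}\mathbf 1_{(-\infty,2x]}$. Then $\mathbb E[g(Y)e^Y]\le1$, and (S2.4) gives $N\mathbb E[1-g(Y)]\le14\delta+6\delta$.

In Case 2, $\mathbb P(S_N<-1/40)\ge1/6-\delta\ge1/12$. Hence
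$$
\Lambda^N\le1-\frac{1-e^{-1/40}}{12}+\frac{5e^{-6.5}}{12}<1,
$$
because $1-e^{-1/40}>0.024$ and $5e^{-6.5}<0.008$. Take $g=\mathbf 1_{(-\infty,2x]}$ and use (S2.4). ∎

We state the consequence for arbitrary marginals, as Appendix S3 requires.

**Lemma S2.2.** *Let the pairs be i.i.d. from any probability measure $\mathbb Q$ on $\mathcal X^2$. If $w>0$ satisfies $\mathbb P(W_N>w)\le1/12$, then*
$$
\mathbb P(|R_N|>\epsilon W_N)\ge\min\Bigl\{\frac{ND_{\mathbb Q}(\epsilon,\theta)}{20},\ \frac{e^{-600\theta w}}{12}\Bigr\}.
$$

*Proof.* Call the left side $\delta$, and suppose $\delta<e^{-600\theta w}/12$. The event in question is the disjoint union of $\{S_N^+>0\}$ and $\{S_N^->0\}$. Write $\delta_+$ and $\delta_-$ for their probabilities.

If $|R_N|\le\epsilon W_N$ and $W_N\le w$, both sums $S_N^\pm$ lie in $[-2\theta w,0]$. Thus $\mathbb P(|S_N^\pm|>2\theta w)\le\delta+1/12\le1/6$. Lemma S2.1 applies to each of $Y^\pm$ with $b=2\theta w$, and gives functions $g_\pm$. The measure $d\gamma=g_+(Y^+)g_-(Y^-)\,d\mathbb Q$ is admissible, and
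$$
N(1-|\gamma|)\le20(\delta_++\delta_-)=20\delta.\qquad∎
$$

For $\mathbb Q\in\Pi$ we have $\mathbb EW_N=N$, so Markov's inequality allows $w=12N$. This proves Theorem 2.5. ∎

## S3 Small denominators

We prove Theorem 2.7. The sequence $w_k$ is nonincreasing, and
$$
\mathbb P(W_N<w_k)\le e^{-k}\le\mathbb P(W_N\le w_k).
$$
If $w_t=0$, the upper bound is trivial, and the lower bound follows from $\mathbb P(W_N=0)\ge e^{-t}$. Assume now that $w_t>0$.

**Upper bound.** Splitting the sample into blocks of length $N$ gives $\mathbb P(W_{jN}<w_k)\le e^{-jk}$. Let $H$ be the least $k\in\{3,\dots,t\}$ with $W_{7N}\ge w_k$. There is no such $k$ with probability at most $e^{-7t}$.

For each $k$, choose an $(\epsilon,t/w_k)$-admissible $\gamma^{(k)}\le\mathbb Q$, and use it to retain or drop pairs as in Appendix S2.1. By (S2.1) with $u=4$, the probability that $H=k$, all pairs are retained at level $k$, and the error exceeds $5\epsilon$ is at most $2e^{-4t}$.

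The probability that some pair is dropped at level $3$ is at most $7N(1-|\gamma^{(3)}|)$. For $k\ge4$, the event $H=k$ forces the denominator weights other than the $n$th to sum to less than $w_{k-1}$. There are at least $6N$ of them, and they are independent of whether pair $n$ is dropped. Hence
$$
\mathbb P(H=k,\text{ some pair is dropped at level }k)\le7N(1-|\gamma^{(k)}|)\,e^{-6(k-1)}.
$$
Summing and optimizing over the $\gamma^{(k)}$ yields
$$
p_{7N}(\mathbb Q,5\epsilon)\le e^{-7t}+2(t-2)e^{-4t}+7\Bigl(e^{15}+\sum_{k\ge4}e^{6-k}\Bigr)\Psi_{\mathbb Q}(\epsilon,t)\le e^{-3t}+e^{18}\Psi_{\mathbb Q}(\epsilon,t).
$$

**Lower bound.** Fix $3\le k\le t$. We tilt $\mathbb Q$ so that a denominator of at most $3w_k$ becomes typical. Put
$$
h(v)=e^{-k\min(v/w_k,\,3)},\qquad m=\mathbb E\,h(V)\le1,\qquad d\widetilde{\mathbb Q}=h(V)\,d\mathbb Q/m,
$$
and write $\widetilde{\mathbb P}$ for i.i.d. sampling from $\widetilde{\mathbb Q}$.

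The product $\prod_{n\le N}h(V_n)$ is at least $e^{-k}$ on $\{W_N\le w_k\}$, so $m^N\ge e^{-2k}$. It is at most $e^{-3k}$ on $\{W_N>3w_k\}$, and at most one everywhere. Consequently
$$
\widetilde{\mathbb P}(W_N>3w_k)\le e^{-k}\le\tfrac1{12},\qquad\mathbb P\ge e^{-2k}\,\widetilde{\mathbb P}.
$$
Apply Lemma S2.2 to $\widetilde{\mathbb Q}$ with $w=3w_k$, $\theta=t/(1800w_k)$ and tolerance $\epsilon'=\epsilon/1801$. This gives
$$
p_N(\mathbb Q,\epsilon')\ge e^{-2k}\min\Bigl\{\frac{ND_{\widetilde{\mathbb Q}}(\epsilon',\theta)}{20},\ \frac{e^{-t}}{12}\Bigr\}.\tag{S3.1}
$$

Suppose $g\,d\widetilde{\mathbb Q}$ is $(\epsilon',\theta)$-admissible, where $0\le g\le1$. Since $k\le t$, we have $h(V)\ge e^{-1800\theta V}$, and so
$$
\int g\,e^{1801\theta(\pm r/\epsilon-V)}d\mathbb Q\le\int g\,e^{\theta(\pm r/\epsilon'-V)}h(V)\,d\mathbb Q\le m\le1 .
$$
Thus $g\,d\mathbb Q$ is $(\epsilon,1801\theta)$-admissible, and hence $(\epsilon,t/w_k)$-admissible. Also $\mathbb Q\le e^{3k}\widetilde{\mathbb Q}$, so $\int(1-g)\,d\mathbb Q\le e^{3k}\int(1-g)\,d\widetilde{\mathbb Q}$. It follows that
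$$
D_{\mathbb Q}(\epsilon,t/w_k)\le e^{3k}D_{\widetilde{\mathbb Q}}(\epsilon',\theta).
$$
Substitute this into (S3.1), use $2k+t\le3t$, and maximize over $k$. ∎

## S4 Details of the power-law example

We prove Theorem 3.1. Throughout, $N$ is large, and $c,C$ are positive constants that do not depend on $N$ and may change from line to line. If $z\asymp N^{-1/(1+\alpha-\beta)}$, then
$$
z^{1-2\beta}/N\asymp N^{-2\lambda},\qquad Nz\to\infty .\tag{S4.1}
$$

**The two standard couplings.** Under independent sampling, both tails of $r$ are asymptotic to positive multiples of $y^{-1/\alpha}$. Under ordinary SNIS, $r=r_0$ is bounded below, and its upper tail is asymptotic to a positive multiple of $y^{-1/\beta}$. Both indices lie in $(1,2)$, and $\mathbb Er=0$. By the stable limit theorem (Feller 1971, Section XVII.5), $R_N/N^\alpha$ and $R_N/N^\beta$, respectively, converge in law to nondegenerate stable distributions. These are continuous, and $W_N/N\to1$. This proves (i).

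**A consequence of accuracy.** Suppose $p_N(\mathbb Q,\epsilon)\le\delta$, and let $\theta=\theta_N\asymp1/N$. By Theorem 2.6(i) for the single joint $\mathbb Q$, we have $D_{\mathbb Q}(\epsilon,\theta)\le1/N$. Choose an admissible $\gamma\le\mathbb Q$ with $1-|\gamma|\le2/N$. Averaging the two constraints (2.1) and using $\cosh y\ge1+y^2/2$ gives
$$
\frac{\theta^2}{2\epsilon^2}\int r^2e^{-\theta V}d\gamma\le1-\int e^{-\theta V}d\gamma\le1-|\gamma|+\theta .
$$
Therefore, uniformly in $\mathbb Q$,
$$
\int_{\{V\le N\}}r^2\,d\gamma\le CN\epsilon^2.\tag{S4.2}
$$

**A discrepancy shared by all couplings.** For small $z>0$, let $f(y)=\min\{\max(y,V(2z)),V(z)\}$ and
$$
F(x_1,x_2)=f(A(x_1))-f(V(x_2)).
$$
Then $|F|\le\min(|r|,z^{-\alpha})$. If $F>0$, then $V(x_2)<V(z)$ and $A(x_1)>V(2z)$. The latter implies $x_1<8z$, since $A\le2V$ and $\alpha>1/2$.

On the diagonal, $F(x,x)\ge0$. Indeed, $r_0>0$ on $(0,2z]$, and $f(V(x))$ takes its minimal value for $x>2z$. On $[3z/2,2z]$ we have $V(2z)\le V\le A\le V(z)$, because $\varphi(x)\to1$ as $x\to0$. There, $F(x,x)=r_0(x)\ge cz^{-\beta}$. The integral of $F$ depends only on the marginals, so
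$$
\int F\,d\mathbb Q\ge cz^{1-\beta}\qquad\text{for every }\mathbb Q\in\Pi.\tag{S4.3}
$$

**Lower bound in (iii).** Take $z=(K/N)^{1/(1+\alpha-\beta)}$, with $\mathbb Q,\epsilon,\gamma$ as in (S4.2). Then
$$
\int F\,d\gamma\ge cz^{1-\beta}-2z^{-\alpha}/N=(c-2/K)z^{1-\beta}.
$$
Fix $K\ge4/c$. The set $\{F>0\}$ has $\gamma$-mass at most $8z$. It is contained in $\{V\le N\}$, because $V(z)\le1/z\le N$. By Cauchy–Schwarz and (S4.2),
$$
z^{2-2\beta}\le Cz\,N\epsilon^2 .
$$
Now (S4.1) gives $\epsilon\ge cN^{-\lambda}$, uniformly in $\mathbb Q$.

**Fixed joints.** Suppose $e_N(\mathbb Q)=O(N^{-s})$ with $s>1-\beta$. We may assume $s<1$. Apply (S4.2) with $\epsilon=CN^{-s}$. Together with $1-|\gamma|\le2/N$ and $\mathbb Q(V>N)\le1/N$, it gives
$$
\mathbb Q(|r|>N^{1-s})\le C/N
$$
for all large $N$. Since $1/(1-s)>1/\beta$, it follows that $\mathbb E|r|^{1/\beta}<\infty$. By Hölder's inequality, as $z\to0$,
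$$
\int F\,d\mathbb Q\le\mathbb E[|r|;x_1<8z]\le(8z)^{1-\beta}\bigl(\mathbb E[|r|^{1/\beta};x_1<8z]\bigr)^\beta=o(z^{1-\beta}).
$$
This contradicts (S4.3) and proves (ii).

**Constructing the coupling.** For small $z>0$, define
$$
\psi(x)=(1-\alpha)\bigl\{(1-\beta)x^{-\beta}-z^{-\beta}(1+\beta-2\beta x/z)\bigr\}\mathbf 1_{\{x\le z\}},\qquad
T(x)=x\Bigl(1+\frac{\psi(x)}{V(x)}\Bigr)^{-1/\alpha}.
$$
Direct calculation gives $\psi(z)=0$ and $\int_0^1\psi=0$. On $(0,z)$ we have $|\psi|+x|\psi'|\le Cx^{-\beta}$, and hence
$$
|\psi/V|+x|(\psi/V)'|\le Cz^{\alpha-\beta},\qquad|T'-1|\le Cz^{\alpha-\beta}.
$$
Thus $T$ is an increasing bijection of $(0,1)$ that equals the identity on $[z,1)$. By construction, $V(T(x))=V(x)+\psi(x)$.

Let $\gamma$ be the image of $\min(1,T'(x))\,dx$ under $x\mapsto(x,T(x))$. Both marginals are dominated by Lebesgue measure, and $1-|\gamma|\le Cz^{1+\alpha-\beta}$. The measure is monotone, since $A(x)$ and $V(T(x))$ both decrease in $x$. Take $z=(KN)^{-1/(1+\alpha-\beta)}$, with $K$ fixed so large that $N(1-|\gamma|)\le\delta/3$. Let $\mathbb Q^{(N)}$ be the completion of $\gamma$.

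**Upper bound in (iii).** At $(x,T(x))$ the residual is $\xi(x)=r_0(x)-\psi(x)$. The singular terms cancel on $(0,z)$, so
$$
\int_0^1\xi=0,\qquad\sup|\xi|\le Cz^{-\beta},\qquad\int_0^1\xi^2\le Cz^{1-2\beta}.
$$
Put $\theta=2\log(6/\delta)/N$ and $\epsilon=K'N^{-\lambda}$. By (S4.1), a large constant $K'$ ensures $\theta\epsilon^{-2}\int\xi^2\le1-\alpha$. Also $\theta\sup|\xi|/\epsilon\le C(Nz)^{-1/2}\to0$. Using $V\ge1-\alpha$, and $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$
\int e^{\theta(\pm r/\epsilon-V)}d\gamma\le e^{-(1-\alpha)\theta}\int_0^1e^{\pm\theta\xi(x)/\epsilon}dx\le e^{-(1-\alpha)\theta}\{1+(1-\alpha)\theta\}\le1 .
$$
So $\gamma$ is admissible. Theorem 2.4, with $u=1$ and $w=N/2$, gives
$$
p_N(\mathbb Q^{(N)},2\epsilon)\le\zeta_N+\delta/3+\delta/3\le\delta
$$
for large $N$. Hence $e_N(\mathbb Q^{(N)})\le2K'N^{-\lambda}$. ∎
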